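# A Sharp Noise Threshold for Active Learning of Semialgebraic Concept Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much adversarial label noise an exponential saving in labels can withstand. Consider any semialgebraic concept space with infinitely many distinguishable concepts, and any distribution whose density is bounded above and below on a bounded semialgebraic set. The answer is given by one exponent $b$, which is rational or infinite and can be computed from the defining formulas. If $b$ is finite, $\mathrm{polylog}(1/\epsilon)$ labels suffice up to noise rate $\epsilon^b$ and no further. Without noise, a pool of $\epsilon^{-b}$ unlabeled examples is necessary and sufficient for this saving. Both thresholds hold up to polylogarithmic factors. If $b$ is infinite, polynomially many labels are needed, even with no noise and an arbitrarily large pool. Every rational $b\ge1$ occurs. We also prove a weaker dichotomy for Gaussian mixtures. Throughout, the concept space and its dimension are fixed.

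## 1 Overview of Main Results

For some learning problems, choosing which examples to label reduces the number of labels from polynomial to polylogarithmic in $1/\epsilon$. Hanneke [1] singled out two questions about this phenomenon. Which concept spaces and distributions exhibit it? When does it survive noise? We answer both for concept spaces described by polynomial inequalities, under distributions comparable to a uniform one.

We use the model of [1]. A learner receives a pool of $m$ independent examples from a known distribution $\mathcal D$. An arbitrary, possibly randomized, oracle gives each example a label, which the learner sees only on request. The *noise rate* $\nu$ is the infimum of the error rates in the concept space $\mathbb C$. The *label complexity* $\#LQ(\mathbb C,\mathcal D,\epsilon,\delta,\eta)$ is the least $q$ for which some algorithm and some finite $m$ have the following guarantee. For every oracle with $\nu\le\eta$, with probability at least $1-\delta$, the algorithm requests at most $q$ labels and returns a concept in $\mathbb C$ with error at most $\nu+\epsilon$.

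A concept space $\mathbb C=\{h_\theta:\theta\in\Theta\}$ on $\mathcal X$ is *semialgebraic* if $\mathcal X\subseteq\mathbb R^n$, $\Theta\subseteq\mathbb R^p$ and the relation $h_\theta(x)=+1$ are Boolean combinations of polynomial inequalities with integer coefficients. Examples include halfspaces, rectangles, polynomial threshold functions of fixed degree, and polytopes, decision trees and ReLU networks of fixed size. We call $\mathcal D$ *near-uniform* if $\mathcal X$ is bounded and the density on $\mathcal X$ lies between two positive constants.

Suppose both conditions hold, and $\mathbb C$ is infinite modulo null sets. Theorem 2 gives an exponent $b\in[1,\infty]$, rational if finite, with the following properties for fixed $\delta<1/16$. If $b<\infty$, then

$$\#LQ=O\!\left(\log^{p+1}\tfrac1\epsilon\right)\ \text{ for }\ \eta\le\frac{\epsilon^b}{\mathrm{polylog}(1/\epsilon)},\qquad\quad \#LQ=\tilde\Omega\!\left(\Big(\frac{\eta}{\epsilon^b}\Big)^{c}\right)\ \text{ for all }\eta,$$

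for some $c>0$. The upper bound uses a pool of size $\tilde O(\epsilon^{-b})$. The lower bound also applies to noise-free learning from a pool of size $m$, with $1/m$ in place of $\eta$. If $b=\infty$, then $\#LQ\ge\epsilon^{-c}$ already for $\eta=0$.

For these problems, it follows that:

- Noise-free label complexity is either polylogarithmic or at least polynomial.
- An exponential saving, whenever one exists, needs only a polynomial pool and survives polynomially small adversarial noise.
- Noise tolerance and the required pool size are reciprocal, up to logarithmic factors.
- An algorithm can read the formulas, decide whether an exponential saving exists, and compute $b$.

The threshold can lie far below the familiar barrier $\eta\approx\epsilon$. For thin slabs centered in the $n$-dimensional ball, $b=n$. For Gaussian mixtures, Theorem 3 gives a decidable dichotomy under polynomially small noise, without locating a threshold.

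Sections 2 and 3 cover related work and notation. Section 4 proves the algebraic dichotomy behind these results. Sections 5 and 6 turn its two alternatives into upper and lower bounds, which Section 7 combines. Section 8 gives examples, and Section 9 lists open problems.

## 2 Context and Related Work

General analyses for a fixed distribution bound label complexity by an index. Examples are the splitting index [3], the disagreement coefficient [4], and the growth function [1] of Hegedüs's extended teaching dimension [2]. For $\epsilon$ at least a constant multiple of $\eta$, Price and Zhou [5] give an algorithm that is nearly optimal on each problem, with constant slack in the parameters. These results apply to arbitrary concept spaces. They do not say how the index or the optimum can grow, or how to determine its growth.

Dichotomies are known in other models. For the worst distribution, the star number decides between logarithmic and $\Omega(1/\epsilon)$ noise-free label complexity [6]. It is already infinite for halfplanes, so it does not identify favorable distributions. Exponential rates with target-dependent constants are studied in [7, 8], whereas our bounds are uniform over targets. Wang and Dughmi [9] study which classes have exponential rates under distribution-free membership queries. Dasgupta [3] observed that saving labels may require a large pool, and this trade-off is analyzed for halfspaces in [10, 11]. We know of no earlier general threshold theorem of the kind proved here.

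Several ingredients are borrowed. Tolerating noise through samples too small to contain any is the device of [1]. Our learner combines halving and splitting [2, 3] with a candidate list and tournament as in [5]. Lemma 3 is a form of Matoušek's fractional Helly theorem [13], and Lemma 1 is an elementary weakening of [14]. Lemma 4 adapts standard extension arguments for valued fields [15, 16]. The derivative estimate in Theorem 1 is standard in Yomdin–Gromov parametrization. Related uses of real algebraic geometry include coverings by polylogarithmically many charts [17] and decidable Ramsey statements [18].

## 3 Notation

We write $er(h)$ for the error rate of $h$, and $er_{\mathcal D}(h,h')=\mathcal D(h\ne h')$ for the distance between classifiers. A $\tau$-cover is a subset of $\mathbb C$ that comes within $\tau$ of every concept. Put $\Lambda=\ln(1/\epsilon)$. The Euclidean unit ball is $B$. The letters $c,C$ denote positive constants that may depend on $\mathbb C$ and $\mathcal D$ and may change between occurrences.

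The label $h_\theta(x)$ is determined by the signs of polynomials $P_1(x,\theta),\dots,P_s(x,\theta)$ of degree at most $d$, where $d\ge1$. Let $\mu(\theta)\in\mathbb R^N$ list the monomials in $\theta$ of degree at most $d$. For fixed $x$, each $P_l(x,\theta)$ is a linear function of $\mu(\theta)$.

Semialgebraic objects have integer coefficients unless stated otherwise. We use four standard facts [19–21].

**(S1)** First-order definable sets are semialgebraic. Truth of first-order sentences is decidable, and is preserved in real closed extensions. Choices from a semialgebraic family can be made semialgebraically. In such a family, subsets of the line consist of boundedly many intervals, and univariate functions have boundedly many smooth monotone pieces.

**(S2)** Any $j$ polynomials of bounded degree in $n$ variables have $O(j^n)$ sign patterns.

**(S3)** Let $g(y,\epsilon)\ge0$ be semialgebraic. For each $y$, as $\epsilon\to0$, either $g$ is eventually zero or $g/\epsilon^r$ has a positive finite limit. Here $r$ belongs to a finite set of rationals independent of $y$. In particular, a positive semialgebraic function of $R$ lies between $R^{-C}$ and $R^C$ for large $R$. So a first-order statement that holds for each large $R$ and all sufficiently small $\epsilon$ holds for large $R$ and $\epsilon\le R^{-C}$.

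**(S4)** Say that a point has *size at most* $L\ge1$ if each coordinate is a root of a nonzero integer polynomial of degree at most $\Delta$ with coefficients bounded by $2^L$. Here $\Delta$ is a fixed constant, on which other constants may depend. For suitable $\Delta$, a fixed semialgebraic function maps $L$-bit rational points to points of size $O(L)$. By Liouville's inequality, a fixed integer polynomial at a point of size at most $L$ is zero or has absolute value in $[2^{-CL},2^{CL}]$.

Let $\Phi_j(u)=u\,(j+\ln(1/u))^j$, which is increasing on $[0,1]$.

**Lemma 1.** *For a semialgebraic family $S_y\subseteq[0,1]^n$, one can compute a semialgebraic function $v(S_y)\in[0,1]$ of $y$ such that $v(S_y)\le\mathrm{vol}(S_y)\le C\Phi_n(v(S_y))$.*

*Proof.* For $g:[0,1]\to[0,1]$, let $g^*$ be the supremum of $\lambda|I|$ over levels $\lambda$ and intervals $I$ on which $g\ge\lambda$. Obtain $v$ from the indicator of $S_y$ by applying this operation to each variable in turn. Clearly $g^*\le\int g$. By (S1), each function that arises satisfies $|\{g\ge\lambda\}|\le Cg^*/\lambda$. Summing over $\lambda=g^*,2g^*,4g^*,\dots$ gives $\int\Phi_j(g)\le C\Phi_{j+1}(g^*)$. Now induct on $j$. □

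**Lemma 2.** *Suppose the density of $\mathcal D$ is at most a constant times a Gaussian density. For $\tau\le1/2$ there is a $\tau$-cover with at most $\tau^{-C}$ members, whose parameters have size $O(\log(1/\tau))$.*

*Proof.* Represent $\theta$ by the coefficient vectors of the polynomials $P_l(\cdot,\theta)$, scaling each nonzero vector to unit length. Suppose unit vectors $P,P'$ are within $\rho$. Their signs differ at $x$ only if $|P(x)|\le\sqrt\rho$ or $|P(x)-P'(x)|\ge\sqrt\rho$. The first event has probability $O(\rho^{1/(2d)})$ by the Carbery–Wright inequality [22]. The second has probability $O(\rho)$ by Chebyshev's inequality.

Thus distance is Hölder continuous in this representation. Take a dyadic grid of mesh $\tau^{O(1)}$, and choose semialgebraically one $\theta$ for each occupied cube. Then apply (S4). □

**Lemma 3.** *Suppose a family of subsets of a finite set $U$ has $O(j^{k-1})$ traces on any $j$ points, and each member has at most $\lambda|U|$ elements. Then $k$ independent uniform points of $U$ lie in a common member with probability $O(\lambda)$.*

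*Proof.* Draw $j=\lfloor1/(2\lambda)\rfloor$ further points. Given a member containing the first $k$ points, it misses all the others with probability at least $1/2$. By symmetry, the first $k$ positions form a trace with probability $O((j+k)^{k-1})/\binom{j+k}{k}=O(\lambda)$. □

## 4 Drifting Tuples

Consider two relations on $L$-bit numbers in $(0,1]$. We can split these numbers into $O(L)$ classes, none containing a pair with $\theta'\ge2\theta$. To avoid pairs with $\theta'\ge\theta+\epsilon$, we need about $1/\epsilon$ classes. A pair of the second kind can slide a long way compared with its own width. We show that, for every semialgebraic relation, such sliding is the only obstruction to finding a large subset that avoids the relation.

Let $\gamma(t)=(1,t,\dots,t^J)$.

**Definition 1.** *A set $W\subseteq\Theta^k$* $\beta$-drifts at order $J$ *if there is an $N\times(J+1)$ matrix $A$ such that, for every $t\in[0,1]$, some $(\theta_1,\dots,\theta_k)\in W$ satisfies*
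$$\mu(\theta_1),\dots,\mu(\theta_k)\in A(\gamma(t)+\beta B).$$
*A set $U\subseteq\Theta$ is* $W$-free *if $U^k\cap W=\varnothing$.*

Let $M$ be an ultrapower of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$. It is a real closed field containing $\mathbb R$. It is also countably saturated: countably many first-order conditions over $M$ have a common solution if every finite subfamily does. Each finite $a\in M$ is infinitesimally close to a real number $\mathrm{st}(a)$.

Write $a\sim a'$ if both are zero or $a/a'-1$ is infinitesimal. Call a field embedding $\sigma:K\to M$ of a subfield $K\subseteq M$ *close* if $\sigma(a)\sim a$ for every $a\in K$. Close embeddings preserve order and standard parts.

**Lemma 4.** *Close embeddings $\sigma_1,\dots,\sigma_k$ of a countable subfield of $M$ extend to close embeddings of a larger subfield $K$ with $\sigma_i(K)\subseteq K$ for all $i$.*

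*Proof.* It suffices to extend one close embedding $\sigma$ of a countable field $K$ to any given element. Repeatedly adjoining all images and taking the union then proves the lemma.

First extend $\sigma$, as an ordered field embedding, to the real closure of $K$. Let $a\ne0$ be algebraic over $K$. In its minimal equation, the two largest terms have a finite, noninfinitesimal ratio. So $u=a^j/e$ is finite and noninfinitesimal for some $j\ge1$ and $e\in K$. Since $\sigma$ preserves comparisons with rationals, $\sigma(u)\sim u$. Hence $\sigma(a)^j\sim a^j$. The signs agree, so $\sigma(a)\sim a$.

Now let $K$ be real closed and $x\notin K$. We seek $x'$ with $x'-\sigma(a)\sim x-a$ for all $a\in K$. Given finitely many elements $a$, let $a_0$ be the nearest to $x$, and put $x'=\sigma(a_0)+x-a_0$. Then
$$x'-\sigma(a)-(x-a)=\sigma(a_0-a)-(a_0-a),$$
which is an infinitesimal multiple of $|a_0-a|\le2|x-a|$. By saturation, one $x'$ works for all $a$. Every polynomial over $K$ is a constant times factors $X-a$ and $(X-a)^2+e^2$. So $x\mapsto x'$ defines a close embedding of $K(x)$. □

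**Lemma 5.** *Let $\sigma_1,\dots,\sigma_k:K\to K$ be close, and let $0\ne w\in K^N$. There are $r\le N$, an $N\times r$ matrix $E$ over $K$, real lower unitriangular matrices $u_1,\dots,u_k$, and $y\in\mathbb R^r$ such that, for every word $i_1\cdots i_j$,*
$$\sigma_{i_1}\cdots\sigma_{i_j}(w)=Ex\quad\text{with}\quad\mathrm{st}(x)=u_{i_1}\cdots u_{i_j}y.$$
*These standard parts span $\mathbb R^r$.*

*Proof.* Let $\mathcal O$ be the ring of finite elements of $K$. Let $w^{(l)}$ consist of the first $l$ coordinates of $w$, and let $\mathcal L_l$ be the $\mathcal O$-span of its orbit. We claim that $\mathcal L_l$ has a basis in which each $\sigma_i$ has a lower triangular matrix over $\mathcal O$, with diagonal entries $\sim1$.

Inductively, lift such a basis of $\mathcal L_{l-1}$ to vectors $e_j\in\mathcal L_l$. Each of the finitely many vectors $w^{(l)}$ and $\sigma_i(e_j)$ differs from an $\mathcal O$-combination of the lifts by a vector $(0,\dots,0,a)\in\mathcal L_l$. Append the difference with the largest $|a|$, unless it is zero. The other differences are $\mathcal O$-multiples of it, and $\sigma_i(a)\sim a$. So the span of the resulting vectors contains $w^{(l)}$ and is preserved by each $\sigma_i$. It therefore equals $\mathcal L_l$, which proves the claim.

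Let the columns of $E$ be the basis of $\mathcal L_N$, and write $\sigma_i(E)=EU_i$. Then $\sigma_i(Ex)=EU_i\sigma_i(x)$. Take $u_i=\mathrm{st}(U_i)$, and let $y$ be the standard part of the coordinates of $w$. Every basis vector is an $\mathcal O$-combination of orbit vectors, which gives the spanning claim. □

**Lemma 6.** *Let $W_z\subseteq\Theta^k$ be a semialgebraic family, let $J=N^{kN}-1$, and fix $\beta>0$. There is a constant $C$ with the following property. If $z$ and the points of a finite $V\subseteq\Theta$ have size at most $L$, and $W_z$ does not $\beta$-drift at order $J$, then $V$ has a $W_z$-free subset of cardinality at least $|V|/(CL^p)$.*

*Proof.* Suppose no $C$ works.

*Step 1: a tuple of nearly indistinguishable points.* Enumerate the integer polynomials $g_1,g_2,\dots$ in $(z,\theta)$. For each $j$, classify $\theta\in V$ by the signs of $g_1,\dots,g_j$ and the integers $\lfloor\log_{1+1/j}|g_i|\rfloor$ for the nonzero values. By (S4), the class is determined by $O_j(L)$ polynomial inequalities in $\theta$. By (S2), there are $O_j(L^p)$ classes. So for each $j$ there is a nondrifting $W_z$ with a tuple inside one class.

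Pass to the ultrapower. We obtain $z$ and $(\theta_1,\dots,\theta_k)\in W_z$ over $M$ such that $W_z$ does not $\beta$-drift over $M$, and $g(z,\theta_i)\sim g(z,\theta_1)$ for every integer polynomial $g$. Thus $(z,\theta_1)\mapsto(z,\theta_i)$ defines a close embedding $\sigma_i$ of $\mathbb Q(z,\theta_1)$. Extend these by Lemma 4. They fix $z$ and preserve polynomial inequalities, so they map tuples of $W_z$ to tuples of $W_z$.

*Step 2: its orbit is polynomial.* Apply Lemma 5 to $w=\mu(\theta_1)$, and put $n_i=u_i-I$. Any product of $N$ of the matrices $n_i$ is zero. Let $i(1),\dots,i(kN)$ be the sequence $1,\dots,k$ repeated $N$ times. For $\mathbf t\in\mathbb R^{kN}$ define
$$u(\mathbf t)=\prod_{j=1}^{kN}\ \sum_{a<N}\binom{t_j}{a}n_{i(j)}^a,\qquad F(\mathbf t)=u(\mathbf t)y,\qquad F_i(\mathbf t)=u(\mathbf t)n_iy.$$
For $\mathbf t\in\mathbb N^{kN}$, apply $\prod_j\sigma_{i(j)}^{t_j}$ to our tuple. This gives $(\theta_1',\dots,\theta_k')\in W_z$ with
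$$\mu(\theta_i')\in E\big(F(\mathbf t)+F_i(\mathbf t)+\tau B\big)\quad\text{for all }i,\tag{1}$$
where $\tau$ is infinitesimal. By saturation, one $\tau$ works for all $\mathbf t\in\mathbb N^{kN}$.

*Step 3: filling in a box.* Let $Z$ be the set of $\mathbf t\in M^{kN}$ for which some tuple of $W_z$ satisfies (1). It is defined by the signs of finitely many nonzero polynomials over $M$. Scale each so that its largest coefficient has absolute value one, and take standard parts.

Choose a positive integer vector $\mathbf t^*$ and a real $\kappa>0$ such that none of the leading homogeneous parts of these real polynomials vanishes on $\mathbf t^*+\kappa[0,1]^{kN}$. For each large integer $R$, the real polynomials are bounded away from zero on the box $R(\mathbf t^*+\kappa[0,1]^{kN})$. So the original polynomials have constant signs on this box, viewed over $M$. The corner $R\mathbf t^*$ lies in $Z$, and therefore the whole box does.

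*Step 4: the tuple is thin compared with its motion.* For a nonzero real linear functional $\ell$, let $d_\ell<N$ be the greatest length of a word with $\ell(n_{i_1}\cdots n_{i_j}y)\ne0$. Such a word exists by the spanning claim. Every word of length less than $N$ is a subsequence of $i(1),\dots,i(kN)$, and the polynomials $\prod_j\binom{t_j}{a_j}$ have distinct leading monomials. Hence $\ell\circ F$ has degree exactly $d_\ell$, while $\ell\circ F_i$ is zero or has smaller degree.

The map $\ell\circ F\mapsto\ell\circ F_i$ thus extends to a linear map that strictly lowers degree on all polynomials of degree less than $N$. After conjugation by the dilation $\mathbf t\mapsto R\mathbf t$, its matrix entries are $O(1/R)$. By equivalence of norms, for large $R$ and all $\ell$, $i$ and $\mathbf s\in[0,1]^{kN}$,
$$\big|\ell\big(F_i(R(\mathbf t^*+\kappa\mathbf s))\big)\big|\le\tfrac\beta2\,\big\|\ell\circ F(R(\mathbf t^*+\kappa\,\cdot\,))\big\|,\tag{2}$$
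where $\|\cdot\|$ is the Euclidean norm of the coefficient vector.

Substitute $\mathbf s=(t,t^N,t^{N^2},\dots)$. Distinct monomials become distinct powers of $t$, with exponents at most $J$. So $F=A_0\gamma(t)$ for a surjective real matrix $A_0$, and the norm in (2) is $|A_0^{\mathsf T}\ell|$. By duality, (2) says that $F_i\in A_0(\frac\beta2B)$. This remains true over $M$, where also $\tau B\subseteq A_0(\frac\beta2B)$. By (1) and Step 3, the matrix $EA_0$ shows that $W_z$ $\beta$-drifts over $M$, a contradiction. □

Lemma 6 gives no control over the dependence on $\beta$. Applying it to an auxiliary relation makes that dependence polynomial.

**Theorem 1.** *Let $W_z\subseteq\Theta^k$ be a semialgebraic family, and let $J=N^{(N^2+1)N}-1$. There is a constant $C$ with the following property. Suppose $z$ and the points of a finite $V\subseteq\Theta$ have size at most $L$, and $2^{-L}\le\beta\le1/2$. Then either $W_z$ $\beta$-drifts at order $J$, or $V$ has a $W_z$-free subset of cardinality at least $\beta^C|V|/L^p$.*

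*Proof.* Given $\rho\in(0,1)$ and an $N\times N$ matrix $G$, let the *cell* of $y\in B$ be $\{\theta\in\Theta:\mu(\theta)\in G(y+\rho B)\}$. Let $\Theta_G$ consist of those $\theta$ with $\mu(\theta)=Gy$ for some $y\in B$ whose cell is $W_z$-free. Taking a maximal $\rho$-separated set of such $y$ covers $\Theta_G$ by at most $(3/\rho)^N$ free cells. Let $W'_{z,\rho}$ consist of the $(N^2+1)$-tuples contained in no $\Theta_G$. This is a semialgebraic family.

We claim that there are constants $\beta_0,c>0$ such that, if $\rho\le c\beta^{J+1}$ and $W'_{z,\rho}$ $\beta_0$-drifts, then $W_z$ $\beta$-drifts.

Granting the claim, suppose $W_z$ does not $\beta$-drift. Let $\rho$ be the largest power of two below $c\beta^{J+1}$. Lemma 6 gives a $W'_{z,\rho}$-free set $U\subseteq V$ with $|U|\ge|V|/(CL^p)$. Every $(N^2+1)$-tuple from $U$ lies in some $\Theta_G$. By (S2) and Lemma 3, one $\Theta_G$ contains a constant fraction of $U$. One of its free cells gives the required subset.

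To prove the claim, let $A$ witness the drift of $W'_{z,\rho}$. Choose an $N\times(J+1)$ matrix $Q$ with orthonormal rows and $A=AQ^{\mathsf T}Q$. Put $\alpha=2\sqrt{J+1}$ and $G=\alpha AQ^{\mathsf T}$. For each $t$, some $\theta\notin\Theta_G$ has $\mu(\theta)=A(\gamma(t)+e)$ with $|e|\le\beta_0\le1$. The cell of $Q(\gamma(t)+e)/\alpha$ is then not free. So
$$A(\gamma(t)+e+\alpha\rho B)\quad\text{contains the image under }\mu\text{ of a tuple of }W_z.$$

Choose such an $e=e(t)$ semialgebraically in $t,z,\rho,A$ and $\beta_0$. On some interval, whose length is a constant independent of these parameters, the coordinates of $e$ are smooth and their first $J+1$ derivatives are monotone. A function bounded by $a$, with monotone derivative on an interval of length $l$, has derivative bounded by $8a/l$ on the middle half. Iterating, the first $J+1$ derivatives of $e$ are $O(\beta_0)$ on an interval $[t_0,t_0+c']$.

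Let $H$ have columns $(\gamma+e)^{(j)}(t_0)/j!$ for $0\le j\le J$. When $e=0$, this matrix is unitriangular with bounded entries. So $\|H^{-1}\|=O(1)$ if $\beta_0$ is a small enough constant. For $l\le c'$ put $H_l=H\,\mathrm{diag}(1,l,\dots,l^J)$. Taylor's theorem gives, for $t\in[0,1]$,
$$(\gamma+e)(t_0+lt)+\alpha\rho B\subseteq H_l\big(\gamma(t)+O(l+\rho l^{-J})B\big).$$
Take $l$ to be a small constant times $\beta$, and then take $c$ small. The matrix $AH_l$ proves the claim. □

From now on, drifting refers to the order $J$ of Theorem 1.

## 5 The Complexity of Active Learning with Noise

Fix $k=n+1$. As in the extended teaching dimension, we compare concepts with a reference labeling that need not belong to $\mathbb C$.

**Definition 2.** *Concepts $h_1,\dots,h_k$ form an* $(\epsilon,\eta)$-star *about a classifier $f$ if*
$$er_{\mathcal D}(h_i,f)\ge\epsilon\ \text{ for all }i,\qquad\mathcal D\Big(\bigcap_i\{h_i\ne f\}\Big)\le\eta.$$
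*A* center *is the majority vote of $2k-1$ concepts. For $T\ge1$, a finite $V\subseteq\mathbb C$ is* $(\epsilon,\eta,T)$-sparse *if, for each center $f$ formed from $V$, every $U\subseteq V$ has a subset of cardinality at least $|U|/T$ containing no $(\epsilon,\eta)$-star about $f$.*

Let $\lambda=c/T$ for a sufficiently small $c$. For $U\subseteq V$, let $h_U$ be the majority vote of $U$. Let $I(U)$ be the set of examples on which each label receives more than $\lambda|U|$ votes.

**Lemma 7.** *Let $V$ be $(\epsilon,\eta,T)$-sparse with $\eta\le\epsilon$, and let $U\subseteq V$. If more than half of $U$ is at distance greater than $2\epsilon$ from $h_U$, then $\mathcal D(I(U))>\eta$.*

*Proof.* Suppose not. For $x\notin I(U)$, the set $U_x=\{h\in U:h(x)\ne h_U(x)\}$ has at most $\lambda|U|$ elements. By (S2) and Lemma 3, there are $2k-1$ members of $U$, allowing repetitions, no $k$ of which lie in a common $U_x$. Their majority $f$ equals $h_U$ outside $I(U)$.

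More than half of $U$ is therefore at distance at least $\epsilon$ from $f$. Among these concepts choose a star-free set $U'$ with $|U'|\ge|U|/(2T)$. Each $U_x$ occupies at most a $2c$ fraction of $U'$. By Lemma 3, some $k$-tuple from $U'$ lies in no $U_x$. Its members all disagree with $f$ only inside $I(U)$. So it is a star, a contradiction. □

```
Algorithm: SplitAndList
Input: finite V ⊆ ℂ, values ε and λ, a sequence of unlabeled examples
0. U ← V, H ← ∅
1. While U ≠ ∅
2.     Let U' be the members of U within 2ε of h_U
3.     If |U'| ≥ |U|/2, add one member of U' to H and set U ← U \ U'
4.     Otherwise, request the label of the next example in I(U)
       and delete from U the concepts it contradicts
5. While H contains two concepts at distance greater than 12ε
6.     Request the labels of the next ⌈C ln ln(4|V|)⌉ examples on which
       they differ, and delete the one with more mistakes (either, if tied)
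7. Return any member of H
```

**Lemma 8.** *Let $V$ be an $(\epsilon,\eta,T)$-sparse $\tau$-cover with $\eta\le\epsilon$. Put $q=C(T+\ln\ln(4|V|))\ln(2|V|)$ and $m=\lceil20q/\eta\rceil$. If $\nu+2\tau\le1/(20m)$ and $\delta\le1/2$, then $O(q\ln\frac1\delta)$ labels from a pool of size $O(m\ln\frac1\delta)$ suffice for error $\nu+50\epsilon$ with probability $1-\delta$.*

*Proof.* Step 4 shrinks $U$ by a factor of at most $1-\lambda$, and step 3 at least halves it. So $|H|\le1+\log_2|V|$, and the algorithm never requests more than $q$ labels.

Choose $h^*\in V$ with $er(h^*)\le\nu+2\tau$. First suppose that $h^*$ labels an infinite sequence of examples. Then $h^*$ leaves $U$ in step 3, so some $h\in H$ is within $4\epsilon$ of it. In each comparison in step 6, $h$ is right on a sampled example with probability at least $2/3$. By Hoeffding's inequality and a union bound, $h$ survives with probability at least $19/20$. The output is then within $16\epsilon$ of $h^*$.

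By Lemma 7 and the condition in step 5, the expected wait for each request is at most $1/\eta$ examples. Thus $m$ examples suffice with probability at least $19/20$. If they run out, we return an arbitrary concept. The actual oracle agrees with $h^*$ on all $m$ examples with probability at least $19/20$. So an actual run ends within $16\epsilon$ of $h^*$ with probability at least $17/20$.

Make $O(\ln\frac1\delta)$ independent runs, and return an output within $32\epsilon$ of more than half of the outputs. With probability $1-\delta$, such an output exists and is within $48\epsilon$ of $h^*$. Since $\tau\le\epsilon$, the claim follows. □

## 6 Lower Bounds

An adversary can hide a small informative region, and a small pool is likely to miss it. One argument covers both cases.

**Lemma 9.** *Let $f$ be a classifier, and let $h_1,\dots,h_T\in\mathbb C$ each be at distance at least $8\epsilon$ from $f$. Suppose $\mathcal D(E)\le\epsilon$, and at each $x\notin E$ at most $\kappa$ of these concepts disagree with $f$. Let $\delta\le1/4$. Then*
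$$\#LQ(\mathbb C,\mathcal D,\epsilon,\delta,\eta)\ge\frac{T}{2\kappa}-2\quad\text{for }\eta\ge\mathcal D(E).$$
*The same bound holds for noise-free learning from a pool of size $m$ with $m\mathcal D(E)\le1/4$.*

*Proof.* Let $S_j=\{h_j\ne f\}\setminus E$, and let oracle $j$ differ from $f$ exactly on $S_j$. Its noise rate is at most $\mathcal D(E)$. It also agrees with $h_j$ on any pool that misses $E$. In either setting, a successful learner with budget $q$ therefore returns, with probability at least $1/2$ and within its budget, a classifier within $2\epsilon$ of oracle $j$.

Fix the pool and the learner's randomness, and run it for at most $q$ requests on the labels of $f$. The requests meet at most $q\kappa$ of the sets $S_j$. For every other $j$, the run is the same under oracle $j$.

Suppose the output differs from $f$ on the set $Z$. If $\mathcal D(Z\triangle S_j)\le2\epsilon$, then $\mathcal D(Z)\ge5\epsilon$ and $\mathcal D(Z\cap S_j)\ge\mathcal D(Z)/2$. This can hold for at most $2\kappa$ indices. Averaging over $j$ gives $(q+2)\kappa/T\ge1/2$. □

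**Lemma 10.** *Suppose the set of $(8\epsilon,\eta)$-stars about $f$ $\beta$-drifts, $(J+1)(2T)^J\beta<1$, and $T\eta\le\epsilon$. Then the hypotheses of Lemma 9 hold with $\kappa=sJ$ and $\mathcal D(E)\le T\eta$.*

*Proof.* Take the star given by Definition 1 at each $t=j/T$, for $1\le j\le T$. Let $h_j$ be its first member. Let $E$ be the union of the $T$ intersections in Definition 2.

Suppose $x\notin E$ and $h_j(x)\ne f(x)$. Another member of the $j$th star agrees with $f$ at $x$, so some $P_l(x,\cdot)$ takes different signs on that star. Write $P_l(x,\theta)=\langle w,\mu(\theta)\rangle$ and $a=A^{\mathsf T}w$. Then $a\ne0$ and $|\langle a,\gamma(j/T)\rangle|\le\beta|a|$.

If this held for $J+1$ indices $j$, Lagrange interpolation would give $|a|\le(J+1)(2T)^J\beta|a|<|a|$. So each of the $s$ polynomials accounts for at most $J$ indices. □

## 7 The Critical Exponent

**Theorem 2.** *Let $\mathbb C$ be semialgebraic, let $\mathcal D$ be near-uniform, and suppose $\mathbb C$ is infinite modulo null sets. There is $b\in(\mathbb Q\cap[1,\infty))\cup\{\infty\}$, computable from the formulas for $\mathbb C$ and independent of the density, such that the following hold for $\delta<1/16$ and all sufficiently small $\epsilon$.*

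1. *If $b<\infty$ and $\eta\le\epsilon^b/\Lambda^C$, then $\#LQ(\mathbb C,\mathcal D,\epsilon,\delta,\eta)\le C\Lambda^{p+1}\ln\frac1\delta$. A pool of size $\epsilon^{-b}\Lambda^C\ln\frac1\delta$ suffices.*
2. *If $b<\infty$, then for every $\eta\in(0,1]$,*
$$\#LQ(\mathbb C,\mathcal D,\epsilon,\delta,\eta)\ge c\Big(\frac{\eta}{\epsilon^b\Lambda^n}\Big)^c.$$
*Noise-free learning from a pool of size $m$ obeys the same bound with $\eta=1/m$.*
3. *If $b=\infty$, then $\#LQ(\mathbb C,\mathcal D,\epsilon,\delta,0)\ge\epsilon^{-c}$.*

*Proof.* Rescale so that $\mathcal X\subseteq[0,1]^n$. For the sets in Definition 2, with $f$ a center, Lemma 1 gives $c_0v(S)\le\mathcal D(S)\le\Phi(v(S))$, where $c_0\le1$ and $\Phi=C\Phi_n$ with $C\ge1$. Let $W_{f,\epsilon,\eta}$ be the set of stars about $f$ when $v$ replaces $\mathcal D$. This family is semialgebraic in $\epsilon$, $\eta$ and the parameters of $f$, and
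$$\{(\Phi(\epsilon),c_0\eta)\text{-stars}\}\subseteq W_{f,\epsilon,\eta}\subseteq\{(c_0\epsilon,\Phi(\eta))\text{-stars}\}.\tag{3}$$
Define the semialgebraic function
$$g(\beta,\epsilon)=\inf\big(\{\epsilon\}\cup\{\eta>0:W_{f,\epsilon,\eta}\ \beta\text{-drifts for some center }f\}\big).$$

Let $r(\beta)\ge1$ be its exponent as $\epsilon\to0$, with $r(\beta)=\infty$ if $g$ is eventually zero. This exponent is nondecreasing in $\beta$ and takes finitely many values, by (S3). Let $b$ be its value for all small $\beta$. For each candidate $r\in\mathbb Q\cup\{\infty\}$, the assertion $b=r$ is a first-order sentence. Testing the candidates in turn computes $b$.

*Part 1.* Fix $\beta\le1/2$ with $r(\beta)=b$. Let $\epsilon_1=\Theta(\epsilon/\Lambda^n)$ be the largest power of two with $50\Phi(\epsilon_1)\le\epsilon$. Let $\eta_1=\Theta(\epsilon_1^b)$ be the largest power of two less than $g(\beta,\epsilon_1)$. Then no $W_{f,\epsilon_1,\eta_1}$ $\beta$-drifts.

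Take the cover $V$ of Lemma 2 with $\tau=\eta_1^2$. All parameters have size $O(\Lambda)$. By Theorem 1 and (3), $V$ is $(\Phi(\epsilon_1),c_0\eta_1,O(\Lambda^p))$-sparse. Lemma 8 applies with $q=O(\Lambda^{p+1})$ and $m=O(\epsilon^{-b}\Lambda^{nb+p+1})$.

*Part 2, for $b>1$.* By (S3), $g(\beta,\epsilon)<\beta^{-C}\epsilon^b$ for all small $\beta$ and $\epsilon\le\beta^C$. Let $T$ be an integer between a large constant and $\epsilon^{-c}$. Put $\beta=1/((J+2)(2T)^J)$ and $\epsilon_1=8\epsilon/c_0$. If $c$ is small, then $g(\beta,\epsilon_1)<T^C\epsilon^b<\epsilon_1$.

By (3), the $(8\epsilon,\Phi(T^C\epsilon^b))$-stars about some center $\beta$-drift. Lemma 10 gives a set $E$ with $\mathcal D(E)\le\frac14T^{C'}\epsilon^b\Lambda^n\le\epsilon$.

Let $\xi=\eta/(\epsilon^b\Lambda^n)$, and choose $T=\lfloor\min(\xi^{1/C'},\epsilon^{-c})\rfloor$. Then $\mathcal D(E)\le\eta/4$. Since $\xi\le\epsilon^{-b}$, we also have $T\ge\lfloor\xi^{c'}\rfloor$. Lemma 9 gives both claims when $\xi$ is large. For bounded $\xi$, they hold because at least one label is needed.

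*Part 2, for $b=1$.* The coefficient representations in Lemma 2 form a semialgebraic set, which has finitely many path components. One component contains concepts at positive distance. By continuity, every sufficiently small distance occurs.

We use the lower bound of Kääriäinen [12], in the form of [1, Theorem 4]. If $\delta<1/16$, $\epsilon/2\le\eta<1/2$, and two concepts are at distance $2(\eta+\epsilon)$, then $\#LQ=\Omega(\eta^2/\epsilon^2)$. Monotonicity in $\eta$ and the need for one label give the first claim for all $\eta$. If $m\le c/\epsilon$, two concepts at distance $3\epsilon$ agree on the pool with probability at least $1/2$, so learning is impossible. For larger $m$, the claimed bound is at most one.

*Part 3.* The function $\inf(\{1\}\cup\{\beta>0:g(\beta,\epsilon)=0\})$ is semialgebraic and tends to zero. So it is less than $\epsilon^c$ for small $\epsilon$. Hence, for every $\eta>0$, the $(8\epsilon,\eta)$-stars about some center $\epsilon^{c'}$-drift. Given a learner with pool size $m$, take $T=\lfloor\epsilon^{-c''}\rfloor$ and choose $\eta$ with $T\eta\le\min(\epsilon,1/(4m))$. Apply Lemmas 10 and 9. □

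The theorem extends to the image of a near-uniform distribution under a semialgebraic map $\varphi$, such as the uniform distribution on a sphere. Here $n$ is the dimension of the domain of $\varphi$. Indeed, learning $\mathbb C$ under the image is equivalent to learning $\{h\circ\varphi:h\in\mathbb C\}$. In one direction, apply $\varphi$ to the pool. In the other, sample preimages from their conditional distributions.

**Theorem 3.** *Let $\mathbb C$ be semialgebraic, and suppose the density of $\mathcal D$ on $\mathcal X$ lies between $ce^{-C|x|^2}$ and $Ce^{-c|x|^2}$, as for any finite mixture of nondegenerate Gaussians. Fix $\delta<1/16$. Exactly one of the following holds as $\epsilon\to0$, and the formulas for $\mathbb C$ determine which, by an algorithm.*

1. *For some $a>0$, $\#LQ(\mathbb C,\mathcal D,\epsilon,\delta,\epsilon^a)\le\Lambda^{O(1)}$, with a pool of size $\epsilon^{-O(1)}$.*
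2. *For every $a>0$ there is $c_a>0$ with $\#LQ(\mathbb C,\mathcal D,\epsilon,\delta,\epsilon^a)\ge\epsilon^{-c_a}$.*

*Proof.* Let $v_R(S)$ be the approximation from Lemma 1 to the fraction of $[-R,R]^n$ occupied by $S$. For $\omega\ge1$, define $W$ and $g(\beta,\epsilon,R,\omega)$ as before, using $v_R$ for the distances and $v_{\omega R}$ for the intersection. Call $(R,\omega)$ *hard* if, for each $\beta>0$, $g$ vanishes for all small $\epsilon$. This condition is first-order. So it is decidable which of the following two cases applies.

*For some $\omega$, no large $R$ is hard.* We may take $\omega$ algebraic. By (S3) and monotonicity in $\beta$, there is an integer $C$ with $g(R^{-C},\epsilon,R,\omega)>\epsilon^C$ for large $R$ and $\epsilon\le R^{-C}$.

Let $\epsilon$ be a power of two. Choose an integer $R=\Theta(\sqrt\Lambda)$ such that the mass outside $[-R,R]^n$ is at most $\epsilon/2$. On $\mathcal X\cap[-\omega R,\omega R]^n$, the density lies between $\epsilon^{O(1)}$ and $O(1)$. So for a large constant $a_0$, every $(\epsilon,\epsilon^{a_0})$-star about a center $f$ belongs to $W_{f,\epsilon^2,\epsilon^{2C}}$, which does not $R^{-C}$-drift. By Theorem 1, the $\epsilon^{2a_0}$-cover of Lemma 2 is $(\epsilon,\epsilon^{a_0},R^{O(1)}\Lambda^p)$-sparse. Lemma 8 gives the first alternative.

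*For every $\omega$, all large $R$ are hard.* It suffices to treat $a\ge1$. Put $R=\sqrt\Lambda$, and choose $C_1$ such that $v_R(S)\ge\epsilon$ implies $\mathcal D(S)\ge8\epsilon^{C_1}$. Choose an integer $\omega$ such that the mass outside $[-\omega R,\omega R]^n$ is at most $\epsilon^{aC_1+1}$.

As in Part 3 above, (S3) gives $g(\epsilon^c,\epsilon,R,\omega)=0$ for large $R$ and $\epsilon\le R^{-C}$. This includes our choice of $R$. So the $(8\epsilon^{C_1},2\epsilon^{aC_1+1})$-stars about some center $\epsilon^c$-drift. Lemmas 10 and 9 give a polynomial lower bound at accuracy $\epsilon^{C_1}$ and noise rate $\epsilon^{aC_1}$. □

## 8 Examples

All distributions in this section are uniform. By Theorem 2, a noise-free learner with polylogarithmically many labels and a pool of size $\tilde O(\epsilon^{-a})$ shows that $b\le a$. A polynomial lower bound at noise rate $\epsilon^a$ shows that $b\ge a$.

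**Theorem 4.** *For $n\ge2$, the slabs $\{x:|\langle u,x\rangle|\le w\}$ in the unit ball of $\mathbb R^n$, with $|u|=1$ and $0<w\le1/8$, have $b=n$.*

*Proof.* Take $T$ slabs with $w=C\epsilon$ and normals proportional to $(1,t,\dots,t^{n-1})$, for $t=1/T,\dots,1$. Any $n$ of the unit normals have determinant at least $T^{-O(1)}$ in absolute value. So the set $E$ of points in $n$ or more slabs has mass $T^{O(1)}\epsilon^n$. Apply Lemma 9 with $f\equiv-1$ and $T$ an arbitrarily small power of $1/\epsilon$. This gives $b\ge n$.

Conversely, with high probability a pool of size $\tilde O(\epsilon^{-n})$ comes within $\rho=c\epsilon$ of every point. We can then test $|\langle u,x\rangle|\le w$ at any $x$, with tolerance $\rho$. Bisect along a fixed fine net of rays from the origin. Let $e$ be the direction with the least estimated exit distance $s_0$. If $s_0<\epsilon$, any slab of width $\epsilon$ has error $O(\epsilon)$.

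Otherwise $w\ge\epsilon/3$, and we may assume $\langle u,e\rangle\ge1/2$. Suppose $|x|\le1/2$ and $|\langle u,x\rangle|\le w/2$. Bisection estimates the distance $s_1$ at which the ray from $x$ in direction $e$ exits the slab. The corrected point $x+(s_1-s_0)e$ is within $O(\rho)$ of $u^\perp$.

For each $e'$ in an orthonormal basis of $e^\perp$, start at $\rho e'$. Alternately double and correct until the $e'$ coordinate reaches $1/16$. The resulting $n-1$ vectors and $s_0$ determine $u$ and $w$ to within $O(\rho)$. This takes $O(\Lambda^2)$ labels. □

**Theorem 5.** *Every value in $(\mathbb Q\cap[1,\infty))\cup\{\infty\}$ occurs as $b$.*

*Proof.* Intervals in $[0,1]$ have $b=\infty$, by Lemma 9 applied to disjoint intervals.

For rational $a\ge1$, let $\mathcal X$ be two disjoint unit squares. For $t\in[1/4,1/2]$ and $w\in(0,1/4]$, let $h_{t,w}$ be positive on $[0,t]\times[0,w^{a-1}]$ in the first square and on $[t,t+w]\times[0,1]$ in the second.

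Take $w=C\epsilon$ and $T$ values of $t$ spaced $w$ apart. In the first square, these concepts differ only on a set $E$ of mass $O(T\epsilon^a)$. Let $f$ agree with one of them there and be negative on the second square. For $a>1$, Lemma 9 gives $b\ge a$.

A pool of size $\tilde O(\epsilon^{-a})$ meets every axis-aligned rectangle of area $c\epsilon^a$, with high probability. In the first square, binary search among points with first coordinate at most $1/4$ finds a height $y\le w^{a-1}$ within $O(c\epsilon^a)$ of $w^{a-1}$. Binary search among points below $y$ then locates $t$ to within $c\epsilon^a/y$.

If $w\ge\epsilon$, this is accurate enough to find a positive example in the second square, and two more searches find the edges of the strip. If $w<\epsilon$, missing the strip costs $O(\epsilon)$. The concept nearest the resulting estimate has error $O(\epsilon)$. Hence $b\le a$. □

The exponent $p+1$ in Theorem 2 cannot be lowered below $p$. Consider the boxes $\prod_i[\theta_i,2\theta_i]\subseteq[0,1]^p$. There are $\Theta(\Lambda^p)$ of them with disjoint interiors and volume at least $8\epsilon$, so $\Omega(\Lambda^p)$ labels are needed. On the other hand, a target of volume at least $\epsilon$ contains one of $O(\Lambda^p)$ cells of a geometric grid of ratio $\sqrt2$. Once a positive example is found, the target fills a constant fraction of a known box, and [1, Theorem 5] learns it with polylogarithmically many labels. Thus $b<\infty$.

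Finally, the dichotomy fails if exponentials are allowed in the formulas. Consider the intervals $[t,\,t+te^{-\sqrt{\ln(1/t)}}]$ for $0<t\le1/2$. Disjoint intervals near $t=\sqrt\epsilon$ force $e^{\Omega(\sqrt\Lambda)}$ labels without noise. A geometric grid of ratio $1+e^{-\sqrt\Lambda}/3$, followed by binary search, uses $e^{O(\sqrt\Lambda)}$ labels.

## 9 Open Problems

Theorem 2 locates the noise threshold up to polylogarithmic factors. It does not determine the label complexity inside that window, or the exact polynomial rate above it. In particular, when $b=1$ it leaves open whether $\eta=\epsilon$ can be tolerated with polylogarithmically many labels.

Our constants come from a compactness argument, and $b$ is computed by quantifier elimination on very large formulas. An effective proof of Lemma 6 would be a first step toward bounds that remain useful as the dimension grows.

For Gaussian distributions, we have shown only that one can decide whether some polynomially small noise rate is tolerable. It remains open whether the transition from polylogarithmic to polynomial label complexity occurs at a single exponent, and whether such an exponent must be rational.
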